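\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Wp}{\mathsf{W}_p}
\newcommand{\Up}{\mathsf{U}_p}
\newcommand{\Tp}{\mathsf{T}_p^{\eps}}
\newcommand{\Ke}{\mathsf{K}^{\eps}}
\newcommand{\hW}{\widehat{\mathsf{W}}_\eps}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\tnu}{\tilde{\nu}}
\newcommand{\tm}{\operatorname{tm}_\eps}

\begin{document}

\title{Two-Sided Trimming for Optimal Transport:\\ Sharp Risk, Instance Optimality, and Computational Limits}
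\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of the Wasserstein distance $\Wp(\mu,\nu)$ from Huber $\eps$-contaminations of $\mu$ and $\nu$. Nietert, Cummings, and Goldfeld found the order of the minimax risk under a moment bound. They showed that partial optimal transport attains it for $\eps\le0.33$, apart from an error proportional to $\Wp(\mu,\nu)$. We remove this error and reach every $\eps<1/2$, using an estimator that solves at most two linear programs and does not know the moment bound. For $p>1$ its guarantee improves as the distributions move apart, at a rate that we prove optimal. We also compute the minimax risk exactly for $p=1$, and find its sharp constant for $p>1$ as $\eps\to0$ and as $\eps\to1/2$. The main idea is to discard the cheapest part of the transport together with the most expensive part. For $\eps<1/3$, the resulting estimator is instance optimal at every pair of distributions with finite $p$th moments. Assuming the Small-Set Expansion Hypothesis and $\mathsf P\ne\mathsf{NP}$, the value $1/3$ is the exact limit for such a guarantee in polynomial time.
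\end{abstract}

\section{Introduction}

Optimal transport (OT) compares probability measures by the cost of moving one onto the other. For $\mu,\nu$ on a metric space $(\cX,d)$ and $1\le p<\infty$, it gives the Wasserstein distance
\[
\Wp(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\|d\|_{L^p(\pi)},
\]
where $\pi$ ranges over couplings. A small amount of distant mass can change this value arbitrarily. It is therefore natural to ask how well $\Wp(\mu,\nu)$ can be recovered in the model of \citet{huber}, where one only sees
\[
\tmu\in\cB_\eps(\mu):=\{(1-\eps)\mu+\eps\alpha:\alpha\in\cP(\cX)\}\qquad\text{and}\qquad\tnu\in\cB_\eps(\nu).
\]

\citet[Theorem 1]{ncg22} treat the class $\cD_q$ of measures with $\|d(\cdot,a)\|_{L^q(\mu)}\le M$ for some center $a\in\cX$, where $q>p$. For $\eps\le0.49$, they show that the minimax risk has order $M\eps^{1/p-1/q}$. They also propose a tractable estimator $\Wp^\eps$, which removes mass $\eps$ from each measure so as to minimize the distance. For $\eps\le0.33$ they prove
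\begin{equation}\label{eq:old}
|\Wp^\eps(\tmu,\tnu)-\Wp(\mu,\nu)|\le\bigl[1-(1-3\eps)^{1/p}\bigr]\Wp(\mu,\nu)+O(M\eps^{1/p-1/q}).
\end{equation}
No analysis of this estimator can remove the multiplicative term or pass $\eps=1/3$. Indeed, take
\begin{equation}\label{eq:example}
\mu=\delta_0,\quad\nu=\delta_L,\quad\tmu=(1-\eps)\mu+\eps\nu,\quad\tnu=(1-\eps)\nu+\eps\mu .
\end{equation}
Then $\Wp^\eps(\tmu,\tnu)=L\,[(1-3\eps)_+/(1-\eps)]^{1/p}$. Letting $L\to\infty$ shows that on $\R$ the worst-case risk of $\Wp^\eps$ over $\cD_q$ is infinite.

\subsection{Contributions}

Let $C_{\mu,\nu}(m)$ be the least $d^p$-cost of transporting a mass $m$ from $\mu$ to $\nu$. For $\eps<1/3$, we define the \emph{two-sided trimmed distance}
\begin{equation}\label{eq:T}
\Tp(\tmu,\tnu):=\left(\frac{C_{\tmu,\tnu}(1-\eps)-C_{\tmu,\tnu}(2\eps)}{1-3\eps}\right)^{1/p}.
\end{equation}
Outliers can make transport too cheap as well as too expensive, and \eqref{eq:T} discards both ends. In example \eqref{eq:example} it returns exactly $L$.

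Combining $\Tp$ with a trimmed Kantorovich potential for large $\eps$, we replace \eqref{eq:old} by the purely additive bound $O\bigl(M\eps^{1/p-1/q}(1-2\eps)^{-1/q}\bigr)$, valid for all $\eps<1/2$. The same estimator attains the optimal rate at every separation between $\mu$ and $\nu$. We also sharpen the minimax bound itself, to an exact formula when $p=1$ and to exact asymptotics when $p>1$ (Theorem~\ref{thm:main}). An additive guarantee holds for all resilient distributions, with no knowledge of their class (Theorem~\ref{thm:res}).

We then go beyond worst-case bounds. At every pair $(\mu,\nu)$, the error of $\Tp$ is within a factor depending only on $p$ and $\eps$ of the risk of an oracle that is told the pair up to deletion of mass $\eps$ (Theorem~\ref{thm:inst}). This factor is at most $12p$ for $\eps\le1/4$. Moreover, $\Tp$ always lies in the range of distances obtained by deleting mass $2\eps/(1-\eps)$ from the \emph{clean} measures. With unlimited computation this amount can be halved. In polynomial time it cannot be reduced at all, under the Small-Set Expansion Hypothesis (Theorem~\ref{thm:hard}).

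\subsection{Related Work}

The closest work is \citet{ncg22} and its extension \citet{ncg23}. The latter covers adaptive corruptions and resilient distributions, following \citet{scv} and \citet{zjs}. Its direct estimate of $\Wp$ is again a single partial transport cost, so the obstruction \eqref{eq:example} remains. Both papers also obtain additive bounds by projecting onto the clean class, which requires knowing that class and computing the projection. \citet{ngs} give an efficient distribution estimator under $\mathsf W_1$ for bounded covariance. Other relaxations of the marginal constraints appear in \citet{balaji} and \citet{mukherjee}. \citet{staerman} place a median of means inside the Kantorovich dual and treat vanishing contamination. Our estimator for large $\eps$ instead solves the ordinary dual and trims afterwards; see \citet{lm} and \citet{or} for trimmed means under contamination. For uncontaminated samples, the benefit of separation is studied by \citet{mnw} and \citet{kw}.

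Partial OT is developed in \citet{cm} and \citet{figalli}, and trimmings of measures in \citet{abcm}. Our comparison of partial costs is a continuous relative of the inequalities of \citet{shapley} for assignments, and its proof uses the lattice method of \citet{topkis}. Instance-wise benchmarks based on deleting mass are used for mean estimation by \citet{dick} and \citet{dang}. \citet{hl} connect small-set expansion to robust mean estimation, while our reduction starts from a theorem of \citet{manurangsi}.

\paragraph{Notation and Preliminaries.}
Throughout, $(\cX,d)$ is complete and separable, $0<\eps<1/2$, and
\[
\eta:=\eps/(1-\eps)\in(0,1).
\]
We write $\cP(\cX)$ for the Borel probability measures and $\cP_p(\cX)$ for those with a finite $p$th moment. For a finite measure $\alpha$, put $|\alpha|=\alpha(\cX)$ and $\alpha(f)=\int f\,d\alpha$. Inequalities between measures are setwise. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\lesssim_p$ and $\asymp_p$ hide constants depending only on $p$.

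For $0\le m\le|\alpha|\wedge|\beta|$, the partial cost $C_{\alpha,\beta}(m)$ is the infimum of $\pi(d^p)$ over measures $\pi\ge0$ on $\cX^2$ with mass $m$ and marginals at most $\alpha$ and $\beta$. It is nondecreasing and convex in $m$, and finite for $m<|\alpha|\wedge|\beta|$.

For $0\le\tau<1$, the set of \emph{$\tau$-trimmings} of $\mu$ is $\cT_\tau(\mu):=\{\mu'\in\cP(\cX):(1-\tau)\mu'\le\mu\}$. Thus $\tmu\in\cB_\eps(\mu)$ exactly when $\mu\in\cT_\eps(\tmu)$. Let $\Wp^\tau(\mu,\nu)$ and $\Up^\tau(\mu,\nu)$ be the infimum and supremum of $\Wp$ over $\cT_\tau(\mu)\times\cT_\tau(\nu)$. The former is the robust distance of \citet{ncg22}, and $(1-\tau)\Wp^\tau(\mu,\nu)^p=C_{\mu,\nu}(1-\tau)$. Set
\[
I_\tau(\mu,\nu):=\bigl[\Wp^\tau(\mu,\nu),\Up^\tau(\mu,\nu)\bigr],\qquad
\rho_\tau(\mu):=\sup_{\mu'\in\cT_\tau(\mu)}\Wp(\mu,\mu'),
\]
and let $\Delta_\tau(\mu,\nu)$ be the length of $I_\tau(\mu,\nu)$. We call $\rho_\tau(\mu)$ the \emph{resilience} of $\mu$.

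\section{Robust Estimation of $\Wp$}

We first complete the description of the estimator. A \emph{Kantorovich potential} for $(\tmu,\tnu)$ is a $1$-Lipschitz function $f$ such that $f(x)-f(y)=d(x,y)$ almost surely under some $\pi\in\Pi(\tmu,\tnu)$. One exists even without moment assumptions (Lemma~\ref{lem:potential}). If $\tilde F^{-1}$ is the quantile function of $f$ under $\tmu$, define the trimmed mean $\tm(f;\tmu):=\frac1{1-2\eps}\int_\eps^{1-\eps}\tilde F^{-1}(t)\,dt$. Using any Kantorovich potential $f$, put
\[
\Ke(\tmu,\tnu):=\tm(f;\tmu)-\tm(f;\tnu),\qquad
\hW:=\begin{cases}\Tp,&\eps\le1/4,\\ \Ke,&1/4<\eps<1/2.\end{cases}
\]
This estimator depends only on $p$ and $\eps$. For finitely supported inputs it requires at most two linear programs.

We measure the difficulty of the problem at separation $w\ge0$ by
\[
R(\eps,w):=\inf_{\hat W:\cP(\cX)^2\to\R}\ \sup_{\substack{\mu,\nu\in\cD_q,\ \Wp(\mu,\nu)\ge w\\ \tmu\in\cB_\eps(\mu),\ \tnu\in\cB_\eps(\nu)}}\bigl|\hat W(\tmu,\tnu)-\Wp(\mu,\nu)\bigr|.
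\]
The risk studied by \citet{ncg22} is $R(\eps,0)$. Let $h(t):=\bigl(t^{-1/(q-1)}+(1-t)^{-1/(q-1)}\bigr)^{1-1/q}$. It lies between the maximum and the sum of $t^{-1/q}$ and $(1-t)^{-1/q}$, so
\[
r_\eps:=M\eta^{1/p}h(\eta)\asymp\frac{M\eps^{1/p-1/q}}{(1-2\eps)^{1/q}}.
\]
Finally, define
\[
\psi(\eps,w):=\frac{M\eps^{1-1/q}}{(1-2\eps)^{1/q}}+\min\left\{M\eps^{1/p-1/q},\ \frac{M^p\eps^{1-p/q}}{w^{p-1}}\right\},
\]
where the minimum is its first entry if $w=0$.

\begin{theorem}[Sharp robust estimation of $\Wp$]\label{thm:main}
Let $1\le p<q<\infty$, $M>0$, and $0<\eps<1/2$.
\begin{enumerate}[(i)]
\item For all $\mu,\nu\in\cD_q$, $\tmu\in\cB_\eps(\mu)$, and $\tnu\in\cB_\eps(\nu)$,
\[
|\hW(\tmu,\tnu)-\Wp(\mu,\nu)|\le16\,r_\eps
\quad\text{and}\quad
|\hW(\tmu,\tnu)-\Wp(\mu,\nu)|\lesssim_p\psi\bigl(\eps,\Wp(\mu,\nu)\bigr).
\]
\end{enumerate}
If $\cX$ contains an isometric copy of $\R$, then also:
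\begin{enumerate}[(i)]\setcounter{enumi}{1}
\item $R(\eps,w)\asymp_p\psi(\eps,w)$ for all $w\ge0$.
\item $2\eta^{1-1/p}r_\eps\le R(\eps,w)\le2r_\eps$ for all $w\ge0$. In particular, $R(\eps,w)=2r_\eps$ when $p=1$, and $R(\eps,w)\sim2r_\eps$ as $\eps\to1/2$ for every $p$.
\item If $p>1$, then as $\eps\to0$, uniformly for $w$ in bounded sets,
\[
R(\eps,w)\sim\tfrac12\Bigl[\bigl(w^p+2M^p(2\eps)^{1-p/q}\bigr)^{1/p}-w\Bigr].
\]
In particular, $R(\eps,0)\sim2^{2/p-1/q-1}M\eps^{1/p-1/q}$.
\end{enumerate}
\end{theorem}

For example, the minimax risk for $\mathsf W_1$ under a second moment bound is exactly $2M\sqrt{\eps/(1-2\eps)}$. The right side of \eqref{eq:old} grows with $\Wp(\mu,\nu)$, whereas for $p>1$ the optimal error decreases. For small $\eps$ it falls from $M\eps^{1/p-1/q}$ at $w=0$, through $M\eps^{1-p/q}$ at $w=M$, to the mean estimation rate $M\eps^{1-1/q}$ once $w\ge M\eps^{-1/q}$.

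The proof is in Appendix~\ref{prf:main}. As in \citet{dl} and \citet{ncg22}, the risk is governed by a modulus of continuity. To find its sharp size, we repair an optimal coupling after a perturbation by matching the new mass of each measure to the bulk of the other. The first bound in (i) is a special case of the next theorem, proved in Appendix~\ref{prf:res}.

\begin{theorem}[Resilient distributions]\label{thm:res}
For all $0<\eps<1/2$, $\mu,\nu\in\cP_p(\cX)$, $\tmu\in\cB_\eps(\mu)$, and $\tnu\in\cB_\eps(\nu)$,
\[
|\hW(\tmu,\tnu)-\Wp(\mu,\nu)|\le8\bigl(\rho_\eta(\mu)+\rho_\eta(\nu)\bigr).
\]
\end{theorem}

\begin{remark}[Adaptation to the clean class]
Let $\cX=\R^k$ and $\eps\le0.49$. If $\mu,\nu$ have covariance at most $I_k$ and $p<2$, then $\hW$ has error $O(\sqrt k\,\eps^{1/p-1/2})$. This is the minimax rate in \citet[Corollary 1]{ncg22}, without the extra term incurred there. If $\mu,\nu$ are Gaussians with identity covariance and $p=2$, the transport inequality of \citet{talagrand} gives $\rho_\tau^2\le2\log\frac1{1-\tau}$. The error is then $O(\sqrt\eps)$, whatever the dimension and the means.
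\end{remark}

\section{Structural Properties}

The analysis of $\Tp$ rests on the fact that extra mass lowers every \emph{increment} of the partial cost.

\begin{proposition}[Monotone increments]\label{prop:inc}
Let $\alpha\le\tilde\alpha$ and $\beta\le\tilde\beta$ be finite measures, and let $0\le a\le b\le|\alpha|\wedge|\beta|$ with $C_{\alpha,\beta}(b)<\infty$. Then
\[
C_{\tilde\alpha,\tilde\beta}(b)-C_{\tilde\alpha,\tilde\beta}(a)\le C_{\alpha,\beta}(b)-C_{\alpha,\beta}(a).
\]
\end{proposition}

The proof in Appendix~\ref{prf:inc} takes pointwise maxima and minima of dual potentials. The proposition lets us trap $\Tp(\tmu,\tnu)^p$ between the slopes of two chords of the clean curve $C_{\mu,\nu}$. This gives the following theorem, proved in Appendix~\ref{prf:inst}.

\begin{theorem}[Instance optimality]\label{thm:inst}
Let $\eps<1/3$ and $\mu,\nu\in\cP_p(\cX)$. For all $\tmu\in\cB_\eps(\mu)$ and $\tnu\in\cB_\eps(\nu)$,
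\[
\Tp(\tmu,\tnu)\in I_{2\eta}(\mu,\nu)
\qquad\text{and}\qquad
|\Tp(\tmu,\tnu)-\Wp(\mu,\nu)|\le\frac{2p(1-\eps)}{1-3\eps}\,\Delta_\eps(\mu,\nu).
\]
The minimax risk over clean pairs in $\cT_\eps(\mu)\times\cT_\eps(\nu)$ equals $\Delta_\eps(\mu,\nu)/2$.
\end{theorem}

The benchmark $\Delta_\eps(\mu,\nu)$ measures the sensitivity of the distance itself. It is at most $2(\rho_\eps(\mu)+\rho_\eps(\nu))$ and can be far smaller. For instance, it vanishes when $\mu$ and $\nu$ are supported on centered spheres in orthogonal subspaces. In that case $\Tp$ is exact, wherever the outliers are placed.

Say that an estimator has \emph{level $\tau$} if its value lies in $I_\tau(\mu,\nu)$ for all $\mu,\nu\in\cP_p(\cX)$ and all their $\eps$-contaminations. Outliers then do no more harm than deleting a fraction $\tau$ of the clean mass. Theorem~\ref{thm:inst} says that $\Tp$ has level $2\eta$. The best level is identified in Appendix~\ref{prf:level}.

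\begin{proposition}[Optimal level]\label{prop:level}
For every $\eps<1/2$, the estimator
\[
\sup\bigl\{\Wp^\eta(\mu',\nu'):\mu'\in\cT_\eps(\tmu),\ \nu'\in\cT_\eps(\tnu)\bigr\}
\]
has level $\eta$, and hence error at most $\Delta_\eta(\mu,\nu)$. On $\cX=\R$, no estimator has a smaller level.
\end{proposition}

\section{Statistical Analysis}

The preceding bounds apply to empirical measures and so tolerate adaptive corruption. Let $\hat\mu_n,\hat\nu_n$ be the empirical measures of $n$ i.i.d.\ points from each of $\mu$ and $\nu$. An adversary inspects both samples and replaces at most $\eps n$ points of each, producing $\tmu_n$ and $\tnu_n$.

\begin{corollary}[Finite samples]\label{cor:sample}
For $\mu,\nu\in\cD_q$, $\eps<1/2$, and every $n$,
\[
\E\bigl|\hW(\tmu_n,\tnu_n)-\Wp(\mu,\nu)\bigr|\le34\,r_\eps+\E\bigl|\Wp(\hat\mu_n,\hat\nu_n)-\Wp(\mu,\nu)\bigr|.
\]
\end{corollary}

See Appendix~\ref{prf:sample}. The last term is the plug-in error on clean data, so any bound on it can be inserted. This includes the faster rates for separated measures in \citet{mnw} and \citet{kw}, under their assumptions.

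\section{Computation}

Proposition~\ref{prop:level} involves a max-min problem, while $\Tp$ needs only two linear programs. We now show that efficient estimators must accept both the larger level and the threshold $1/3$.

An input consists of two finitely supported probability measures on $\R^k$ with rational atoms and weights, and a rational accuracy $\xi\in(0,1)$. The dimension $k$ is part of the input. A guarantee is \emph{achievable in polynomial time} if a deterministic algorithm meets it up to an additional error $\xi$, in time polynomial in the input length and $1/\xi$. For fixed rational $p$ and $\eps<1/3$, both guarantees of Theorem~\ref{thm:inst} are achievable in this sense.

\begin{theorem}[Computational threshold]\label{thm:hard}
Assume the Small-Set Expansion Hypothesis of \citet{rs} and $\mathsf P\ne\mathsf{NP}$. Fix rational $p\ge1$ and $\eps\in(0,1/2)$, and let $0\le\tau<1$.
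\begin{enumerate}[(i)]
\item If $\tau<2\eta$, then level $\tau$ is not achievable in polynomial time.
\item If $\eps\ge1/3$, then for no constant $K$ is the error bound $K\Delta_\tau(\mu,\nu)$ achievable in polynomial time.
\end{enumerate}
\end{theorem}

Under these assumptions, $\Tp$ therefore has the best level among polynomial-time estimators at every $\eps<1/3$. The proof in Appendix~\ref{prf:hard} encodes a bipartite graph in the distances between two point clouds. Part (ii) is consistent with Theorem~\ref{thm:res}, which uses the larger benchmark $\rho_\eta$.

\section{Summary and Concluding Remarks}

The Wasserstein distance can be estimated by linear programming at the minimax rate, for every $\eps<1/2$ and every separation, without knowing the moment assumption. Below $\eps=1/3$, two-sided trimming is also optimal instance by instance, and this range cannot be enlarged under the stated complexity assumptions.

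Two questions remain open here. For $p>1$, we have found the sharp constant only at the two ends of the range of $\eps$. Also, we have shown $\hW$ to be minimax only up to a constant factor, and we do not know whether an efficient estimator that ignores $M$ and $q$ can attain the exact risk for $p=1$.

\appendix
\section{Proofs of Main Results}

The proofs appear in the order of the statements. Logically, Proposition~\ref{prop:inc} comes first, followed by Theorems~\ref{thm:inst}, \ref{thm:res}, and \ref{thm:main}.

\subsection{Preliminary Results}

\begin{fact}\label{fact:sub}
Let $\alpha\le\tilde\alpha$ and $\beta\le\tilde\beta$, and let $\pi\ge0$ have marginals at most $\tilde\alpha$ and $\tilde\beta$. If $0\le m\le|\pi|-|\tilde\alpha-\alpha|-|\tilde\beta-\beta|$, then some measure $\pi_0\le\pi$ has mass $m$ and marginals at most $\alpha$ and $\beta$.
\end{fact}
\begin{proof}
Let $s=d\alpha/d\tilde\alpha$ and $t=d\beta/d\tilde\beta$, with values in $[0,1]$. The measure $s(x)t(y)\pi$ has marginals at most $\alpha$ and $\beta$. Its mass is at least $m$ because $1-st\le(1-s)+(1-t)$. Scale it down to mass $m$.
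\end{proof}

Call $\mu,\mu'\in\cP(\cX)$ \emph{$\tau$-close} if $|\mu\wedge\mu'|\ge1-\tau$. Equivalently, they have a common $\tau$-trimming.

\begin{fact}\label{fact:close}
The sets $\cB_\eps(\mu)$ and $\cB_\eps(\mu')$ intersect if and only if $\mu$ and $\mu'$ are $\eta$-close.
\end{fact}
\begin{proof}
They intersect exactly when $(1-\eps)|\mu\vee\mu'|\le1$. Now use $|\mu\vee\mu'|=2-|\mu\wedge\mu'|$ and $1/(1-\eps)=1+\eta$.
\end{proof}

\begin{lemma}\label{lem:potential}
Every pair $\tmu,\tnu\in\cP(\cX)$ has a Kantorovich potential.
\end{lemma}
\begin{proof}
We use the approximation argument of \citet{mccann}. Take finitely supported $\mu_j\to\tmu$ and $\nu_j\to\tnu$ weakly. Duality for $\mathsf W_1$ gives $\pi_j\in\Pi(\mu_j,\nu_j)$ and $1$-Lipschitz functions $f_j$, vanishing at a fixed point, with $f_j(x)-f_j(y)=d(x,y)$ on the support of $\pi_j$. By Prokhorov's theorem and a diagonal argument on a countable dense set, along a subsequence $\pi_j\to\pi\in\Pi(\tmu,\tnu)$ weakly and $f_j\to f$ pointwise, with $f$ being $1$-Lipschitz. Each point in the support of $\pi$ is a limit of points in the supports of the $\pi_j$, so the identity passes to the limit.
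\end{proof}

The next lemma gives the sharp constant in a resilience bound of \citet{ncg22}.

\begin{lemma}\label{lem:moment}
For $\mu\in\cD_q$ and $0<\tau<1$, we have $\rho_\tau(\mu)\le M\tau^{1/p}h(\tau)$. On $\R$, the measure $(1-\tau)\delta_0+\tau\delta_{Mh(\tau)}$ belongs to $\cD_q$.
\end{lemma}
\begin{proof}
For $\mu'\in\cT_\tau(\mu)$, write $\mu=(1-\tau)\mu'+\tau\alpha$. Let $a$ be a center of $\mu$, and let $u$ and $v$ be the norms of $d(\cdot,a)$ in $L^q(\alpha)$ and $L^q(\mu')$. Leaving $(1-\tau)\mu'$ in place gives
\[
\Wp(\mu,\mu')\le\tau^{1/p}\Wp(\alpha,\mu')\le\tau^{1/p}(u+v),\qquad\text{where }\ \tau u^q+(1-\tau)v^q\le M^q.
\]
By H\"older's inequality, the maximum of $u+v$ under this constraint is $Mh(\tau)$. For a maximizing pair $(u,v)$, the point $v\in\R$ is a center for $(1-\tau)\delta_0+\tau\delta_{u+v}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{prf:main}

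Call $(\mu,\nu)$ \emph{admissible} if $\mu,\nu\in\cD_q$ and $\Wp(\mu,\nu)\ge w$. By Fact~\ref{fact:close},
\begin{equation}\label{eq:modulus}
R(\eps,w)=\tfrac12\sup\bigl\{\Wp(\mu,\nu)-\Wp(\mu',\nu')\bigr\},
\end{equation}
where both pairs are admissible, $\mu,\mu'$ are $\eta$-close, and $\nu,\nu'$ are $\eta$-close. Indeed, two such pairs can produce the same observation, which gives the lower bound. For the upper bound, return the midpoint of the range of $\Wp$ over the admissible pairs consistent with the observation.

We control this supremum with the following lemma.

\begin{lemma}\label{lem:stable}
Let $M=1$, $0<\tau\le1/4$, and $\theta>0$. Let $\mu,\mu',\nu,\nu'\in\cD_q$, where $\mu,\mu'$ are $\tau$-close and $\nu,\nu'$ are $\tau$-close. Then $W=\Wp(\mu,\nu)$ and $W'=\Wp(\mu',\nu')$ satisfy
\[
W^p\le W'^p+2(1+\theta)\bigl(1+2(2\tau)^{1/q}\bigr)^p(2\tau)^{1-p/q}+c\,(1+W'^{p-1})\tau^{1-1/q},
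\]
where $c$ depends only on $p$ and $\theta$.
\end{lemma}
\begin{proof}
Let $a,b$ be centers of $\mu,\nu$. Put $D=d(a,b)$ and $z(x,y)=d(x,a)+d(y,b)$, so that $|d-D|\le z$. We have
\begin{equation}\label{eq:pointwise}
D^p-d^p\le pD^{p-1}z,\qquad d^p-D^p\le(1+\theta)z^p+c'D^{p-1}z
\end{equation}
with $c'=c'(p,\theta)$. The first inequality is convexity. For the second, let $(1+\kappa)^p=1+\theta$. If $D\le\kappa z$, then $d^p\le(1+\theta)z^p$. Otherwise $(D+z)^p-D^p\le p(1+1/\kappa)^{p-1}D^{p-1}z$.

Let $\pi'$ be an optimal coupling of $\mu'$ and $\nu'$. If $a'$ is a center of $\mu'$, the triangle inequality in $L^q(\mu\wedge\mu')$ gives $d(a,a')\le2(1-\tau)^{-1/q}\le3$. The same holds for $\nu'$. Hence $\|z\|_{L^q(\pi')}\le8$ and $D\le W'+8$.

Apply Fact~\ref{fact:sub} to $\pi'$ with $\mu\wedge\mu'\le\mu'$ and $\nu\wedge\nu'\le\nu'$. We get a probability measure $\bar\pi$ with $(1-2\tau)\bar\pi\le\pi'$ and marginals $\bar\mu\in\cT_{2\tau}(\mu)$, $\bar\nu\in\cT_{2\tau}(\nu)$. Define
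\[
\alpha=\mu-(1-2\tau)\bar\mu,\quad\beta=\nu-(1-2\tau)\bar\nu,\quad
\gamma=\alpha\otimes\bar\nu+\bar\mu\otimes\beta,\quad\sigma=\pi'-(1-4\tau)\bar\pi .
\]
Then $|\gamma|=|\sigma|=4\tau$ and $0\le\sigma\le\pi'$. The measure $(1-4\tau)\bar\pi+\gamma=\pi'-\sigma+\gamma$ couples $\mu$ and $\nu$, so
\begin{equation}\label{eq:repair}
W^p-W'^p\le\gamma(d^p-D^p)+\sigma(D^p-d^p).
\end{equation}
H\"older's inequality gives $\sigma(z)\le8(4\tau)^{1-1/q}$. Since $\alpha\le\mu$, $|\alpha|=2\tau$, and $\bar\nu\le2\nu$, for $s\in\{1,p\}$ we also have
\[
\|z\|_{L^s(\alpha\otimes\bar\nu)}\le(2\tau)^{1/s-1/q}+2(2\tau)^{1/s}=(2\tau)^{1/s-1/q}\bigl(1+2(2\tau)^{1/q}\bigr).
\]
The same bound holds for $\bar\mu\otimes\beta$. Insert \eqref{eq:pointwise} and these estimates into \eqref{eq:repair}, and use $D\le W'+8$.
\end{proof}

\paragraph{Part (i).}
The bound $16r_\eps$ follows from Theorem~\ref{thm:res} and Lemma~\ref{lem:moment}. It implies the second bound if $\eps>1/9$ or $\Wp(\mu,\nu)=0$, because then $r_\eps\lesssim\psi(\eps,\Wp(\mu,\nu))$.

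For the remaining case, apply Lemma~\ref{lem:stable} with $\theta=1$, taking the pair with the larger distance first. Use $|W-W'|\le|W^p-W'^p|/(W\vee W')^{p-1}$ and $\tau^{1-1/q}\le\tau^{1-p/q}$. After rescaling the metric to a general $M$, we find for $W>0$ that
\begin{equation}\label{eq:local}
|W-W'|\lesssim_pM\tau^{1-1/q}+M^p\tau^{1-p/q}/W^{p-1}.
\end{equation}
If $\eps\le1/9$, then $\tau=2\eta\le1/4$. Every $\tau$-trimming of $\mu$ is $\tau$-close to $\mu$ and satisfies the moment bound with $2M$, and likewise for $\nu$. Thus \eqref{eq:local} holds for $W=\Wp(\mu,\nu)$ and every $W'\in I_{2\eta}(\mu,\nu)$. By Theorem~\ref{thm:inst}, this includes $W'=\hW(\tmu,\tnu)$. Taking the better of \eqref{eq:local} and $16r_\eps\lesssim M\eps^{1/p-1/q}$ proves (i).

\paragraph{Part (iii).}
Two $\eta$-close members of $\cD_q$ share an $\eta$-trimming, so their distance is at most $2r_\eps$ by Lemma~\ref{lem:moment}. Hence \eqref{eq:modulus} gives $R(\eps,w)\le2r_\eps$.

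For the lower bound, let $H=Mh(\eta)$ and work in a copy of $\R$. By Lemma~\ref{lem:moment}, the measures
\[
\mu_\pm=(1-\eta)\delta_L+\eta\delta_{L\pm H},\qquad\nu_\pm=(1-\eta)\delta_0+\eta\delta_{\mp H}
\]
belong to $\cD_q$. Under any coupling of $\mu_\pm$ and $\nu_\pm$, we have $X-Y=L+Z$ with $|Z|\le2H$ and $\E Z=\pm2\eta H$. A Taylor expansion gives $\Wp(\mu_\pm,\nu_\pm)=L\pm2\eta H+o(1)$ as $L\to\infty$. Both pairs are admissible for large $L$, so \eqref{eq:modulus} yields $R(\eps,w)\ge2\eta H=2\eta^{1-1/p}r_\eps$.

\paragraph{Part (ii).}
The upper bound follows from (i), since $\psi$ is nonincreasing in $w$. For the lower bound, put $g(w,A)=(w^p+A)^{1/p}-w$. This function is nonincreasing in $w$ and concave in $A$, with $g(w,0)=0$. Comparing with the case $A=w^p$ gives
\begin{equation}\label{eq:g}
g(w,A)\ge(2^{1/p}-1)\min\{A^{1/p},A/w^{p-1}\}.
\end{equation}
Take $\nu=\nu'=\delta_{-w}$, $\mu'=\delta_0$, and $\mu=(1-\eta)\delta_0+\eta\delta_H$. Then $\Wp(\mu',\nu')=w$ and $\Wp(\mu,\nu)^p\ge w^p+r_\eps^p$, so $2R(\eps,w)\ge g(w,r_\eps^p)$. As $r_\eps\ge M\eps^{1/p-1/q}$, inequality \eqref{eq:g} accounts for the second term of $\psi$. The first term has the order of $\eta H$ and is covered by (iii).

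\paragraph{Part (iv).}
Rescale so that $M=1$, and put $A=2(2\eta)^{1-p/q}$. Since $\eta/\eps\to1$, concavity of $g(w,\cdot)$ reduces the claim to $2R(\eps,w)\sim g(w,A)$. We may assume $\eta\le1/4$.

For the lower bound, let $t=(2\eta)^{-1/q}$ and
\[
\mu=(1-2\eta)\delta_w+2\eta\delta_{w+t},\quad
\nu=(1-2\eta)\delta_0+2\eta\delta_{-t},\quad
\nu'=(1-2\eta)\delta_0+\eta\delta_t+\eta\delta_{-t}.
\]
Let $\mu'$ be the translate of $\nu'$ by $w$. All four measures lie in $\cD_q$, they satisfy the closeness conditions of \eqref{eq:modulus}, and $\Wp(\mu',\nu')=w$. The monotone coupling is optimal on the line, so
\[
\Wp(\mu,\nu)^p=(1-4\eta)w^p+4\eta(w+t)^p\ge w^p+A.
\]
Hence $2R(\eps,w)\ge g(w,A)$.

For the upper bound, fix $\theta>0$ and take any two pairs in \eqref{eq:modulus}, with distances $W$ and $W'\ge w$. Since $p>1$, we have $\eta^{1-1/q}=o(A)$. For $\eps$ small in terms of $p,q,\theta$, Lemma~\ref{lem:stable} therefore gives
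\[
W^p\le S^p+cW'^{p-1}\eta^{1-1/q}\le\bigl(S+c\,\eta^{1-1/q}\bigr)^p,\qquad S:=\bigl(W'^p+(1+2\theta)A\bigr)^{1/p}.
\]
It follows that
\[
W-W'\le g\bigl(W',(1+2\theta)A\bigr)+c\,\eta^{1-1/q}\le(1+2\theta)g(w,A)+c\,\eta^{1-1/q}.
\]
By \eqref{eq:g}, the last term is $o(g(w,A))$ uniformly for bounded $w$. Letting $\theta\to0$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:res}}\label{prf:res}

\begin{lemma}\label{lem:double}
For $\mu\in\cP_p(\cX)$ and $0<s\le1/3$, we have $\rho_{2s}(\mu)\le5\rho_s(\mu)$. Also, $\rho_{1/2}(\mu)\le\frac52\rho_{1/3}(\mu)$.
\end{lemma}
\begin{proof}
We first show that if $s,t\in(0,1)$ and $1-u=(1-s)(1-t)$, then
\begin{equation}\label{eq:compose}
\rho_u(\mu)\le\rho_s(\mu)+(1-s)^{-1/p}\rho_t(\mu).
\end{equation}
Let $\mu'\in\cT_u(\mu)$. On the segment between $(1-u)\mu'$ and $\mu$, take the measure of mass $1-t$ and normalize it. The result $\mu_1$ lies in $\cT_t(\mu)$ and satisfies $(1-s)\mu'\le\mu_1$. Let $\pi\in\Pi(\mu_1,\mu)$ be optimal. The probability measure $\frac{d\mu'}{d\mu_1}(x)\,\pi\le\pi/(1-s)$ couples $\mu'$ with some $\mu_2\in\cT_s(\mu)$. Hence $\Wp(\mu',\mu_2)\le(1-s)^{-1/p}\rho_t(\mu)$, and \eqref{eq:compose} follows from the triangle inequality.

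For $s\le1/3$, two applications of \eqref{eq:compose} give $\rho_{1-(1-s)^2}\le\frac52\rho_s$ and $\rho_{1-(1-s)^3}\le\frac{19}4\rho_s$. It remains to note that $1-(1-s)^3\ge2s$ and $1-(2/3)^2\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:tm}
If $\mu\in\cP_1(\cX)$, $\tmu\in\cB_\eps(\mu)$, and $f$ is Lipschitz, then $\tm(f;\tmu)=\mu'(f)$ for some $\mu'\in\cT_\eta(\mu)$.
\end{lemma}
\begin{proof}
The distribution functions of $f$ under $\mu$ and $\tmu$ satisfy $(1-\eps)F\le\tilde F\le(1-\eps)F+\eps$. Thus $F^{-1}\bigl(\frac{t-\eps}{1-\eps}\bigr)\le\tilde F^{-1}(t)\le F^{-1}\bigl(\frac t{1-\eps}\bigr)$ for $\eps<t<1-\eps$. Integrating gives
\[
\frac1{1-\eta}\int_0^{1-\eta}F^{-1}\le\tm(f;\tmu)\le\frac1{1-\eta}\int_\eta^1F^{-1}.
\]
The two bounds are the means of $f$ under the $\eta$-trimmings that keep its lowest and its highest values. Take for $\mu'$ a suitable mixture of these.
\end{proof}

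Write $W=\Wp(\mu,\nu)$ and $\rho=\rho_\eta(\mu)+\rho_\eta(\nu)$. If $\eps\le1/4$, then $\eta\le1/3$. Theorem~\ref{thm:inst}, the triangle inequality, and Lemma~\ref{lem:double} give
\[
|\Tp(\tmu,\tnu)-W|\le\rho_{2\eta}(\mu)+\rho_{2\eta}(\nu)\le5\rho.
\]

Now let $\eps>1/4$, so that $\eta>1/3$. Let $f$ be the chosen potential and $\pi$ its coupling. Put $s=\tm(f;\tmu)$, $t=\tm(f;\tnu)$, and $V=s-t=\Ke(\tmu,\tnu)$. Since $f(x)\ge f(y)$ under $\pi$, we have $V\ge0$. By Lemma~\ref{lem:tm}, $s=\mu'(f)$ and $t=\nu'(f)$ for $\eta$-trimmings $\mu'$ of $\mu$ and $\nu'$ of $\nu$. Therefore
\[
V\le\Wp(\mu',\nu')\le W+\rho.
\]

For the other direction, Fact~\ref{fact:sub} gives a probability measure $\pi_0$ with $(1-2\eps)\pi_0\le\pi$ and marginals $\mu_0\in\cT_\eta(\mu)$, $\nu_0\in\cT_\eta(\nu)$. Under $\pi_0$,
\[
d(x,y)=f(x)-f(y)\le V+(f(x)-s)_++(t-f(y))_+.
\]
Consequently,
\begin{equation}\label{eq:K}
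W\le\rho+\Wp(\mu_0,\nu_0)\le\rho+V+\|(f-s)_+\|_{L^p(\mu_0)}+\|(t-f)_+\|_{L^p(\nu_0)}.
\end{equation}
Let $m$ be a median of $f$ under $\mu$. Let $\mu_-,\mu_+\in\cT_{1/2}(\mu)$ be $\mu$ conditioned on $\{f\le m\}$ and on $\{f\ge m\}$. Because $f$ is $1$-Lipschitz,
\[
\|(f-m)_+\|_{L^p(\mu_0)}\le\Wp(\mu_0,\mu_-),\qquad m-s\le\mu_+(f)-\mu'(f)\le\Wp(\mu_+,\mu').
\]
Each right side is at most $\rho_\eta(\mu)+\rho_{1/2}(\mu)\le\frac72\rho_\eta(\mu)$, by Lemma~\ref{lem:double}. So the first norm in \eqref{eq:K} is at most $7\rho_\eta(\mu)$. The same argument with $-f$ bounds the second by $7\rho_\eta(\nu)$. Hence $W\le V+8\rho$.\qed

\subsection{Proof of Proposition~\ref{prop:inc}}\label{prf:inc}

We first record a dual formula, using the augmentation of \citet{cm}. Adjoin an isolated point $*$ to $\cX$. Give cost $0$ to the pairs $(x,*)$ and $(*,y)$, and cost $+\infty$ to $(*,*)$. Then $C_{\alpha,\beta}(m)$ is the OT cost between $\alpha+(|\beta|-m)\delta_*$ and $\beta+(|\alpha|-m)\delta_*$. On a Polish space, Kantorovich duality with bounded continuous potentials holds for every lower semicontinuous cost with values in $[0,\infty]$ \citep[Theorem 1.3]{villani}. Normalizing the two potentials to equal $-\lambda$ and $0$ at $*$, we obtain
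\begin{equation}\label{eq:dual}
C_{\alpha,\beta}(m)=\sup\bigl\{\alpha(f)+\beta(g)-\lambda(|\beta|-m)\bigr\}.
\end{equation}
The supremum is over $\lambda\in\R$ and bounded continuous $f\le0$, $g\le\lambda$ with $f(x)+g(y)\le d(x,y)^p$.

Since the measures can be enlarged one at a time, by symmetry we may assume $\tilde\beta=\beta$. If $(f_1,g_1,\lambda_1)$ and $(f_2,g_2,\lambda_2)$ are feasible in \eqref{eq:dual}, then so are
\[
(f_1\vee f_2,\ g_1\wedge g_2,\ \lambda_1\wedge\lambda_2)\qquad\text{and}\qquad(f_1\wedge f_2,\ g_1\vee g_2,\ \lambda_1\vee\lambda_2).
\]
Evaluate the original triples in the duals of $C_{\tilde\alpha,\beta}(b)$ and $C_{\alpha,\beta}(a)$, respectively. Evaluate the new triples in the duals of $C_{\tilde\alpha,\beta}(a)$ and $C_{\alpha,\beta}(b)$, respectively. The sum of the new values minus the sum of the original values equals
\[
(\tilde\alpha-\alpha)\bigl((f_2-f_1)_+\bigr)+(b-a)(\lambda_2-\lambda_1)_+\ge0.
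\]
Taking the supremum over the original triples gives $C_{\tilde\alpha,\beta}(b)+C_{\alpha,\beta}(a)\le C_{\tilde\alpha,\beta}(a)+C_{\alpha,\beta}(b)$. Every term is at most $C_{\alpha,\beta}(b)<\infty$, so we may rearrange.\qed

\subsection{Proof of Theorem~\ref{thm:inst}}\label{prf:inst}

Write $C=C_{\mu,\nu}$, $\tilde C=C_{\tmu,\tnu}$, $W=\Wp(\mu,\nu)$, and $T=\Tp(\tmu,\tnu)$. We claim that
\begin{equation}\label{eq:chords}
\frac{C(1-2\eta)}{1-2\eta}\le T^p\le\frac{C(1)-C(2\eta)}{1-2\eta}.
\end{equation}
Note that $1-3\eps=(1-\eps)(1-2\eta)$. The upper bound is Proposition~\ref{prop:inc} for $(1-\eps)\mu\le\tmu$ and $(1-\eps)\nu\le\tnu$, with $a=2\eps$ and $b=1-\eps$. For the lower bound, let $\pi$ be feasible for $\tilde C(1-\eps)$. By Fact~\ref{fact:sub}, some $\pi_0\le\pi$ has mass $1-3\eps$ and marginals at most $(1-\eps)\mu$ and $(1-\eps)\nu$. The remainder $\pi-\pi_0$ is feasible for $\tilde C(2\eps)$. Hence $\pi(d^p)\ge(1-\eps)C(1-2\eta)+\tilde C(2\eps)$, which proves \eqref{eq:chords}.

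A partial plan of mass $m<1$ between $\mu$ and $\nu$ leaves residual marginals that are $(1-m)$ times $m$-trimmings. Coupling these optimally shows that
\begin{equation}\label{eq:complete}
C(1)-C(m)\le(1-m)\,\Up^m(\mu,\nu)^p.
\end{equation}
The left side of \eqref{eq:chords} is $\Wp^{2\eta}(\mu,\nu)^p$, so \eqref{eq:complete} with $m=2\eta$ gives $T\in I_{2\eta}(\mu,\nu)$.

Next, put $G(m)=mC(1)-C(m)$. This function is concave and vanishes at $0$ and $1$, and \eqref{eq:chords} reads
\[
-G(1-2\eta)\le(1-2\eta)(T^p-W^p)\le G(2\eta).
\]
Write $I_\eps(\mu,\nu)=[L,U]$. Since $\eps\le2\eta<1$, concavity and \eqref{eq:complete} give
\[
G(2\eta)\le\frac{2\eta}\eps G(\eps)\le2(U^p-W^p),\qquad
G(1-2\eta)\le\frac{2\eta}\eps G(1-\eps)=2(W^p-L^p).
\]
Let $\kappa=2/(1-2\eta)=2(1-\eps)/(1-3\eps)$. As $\kappa\ge1$, convexity of $t\mapsto t^p$ yields
\[
T^p\le W^p+\kappa(U^p-W^p)\le\bigl(W+\kappa(U-W)\bigr)^p,
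\]
so $T-W\le\kappa(U-W)$. If $T<W$, then
\[
W-T\le\frac{W^p-T^p}{W^{p-1}}\le\kappa\,\frac{W^p-L^p}{W^{p-1}}\le p\kappa(W-L).
\]
This proves the error bound.

Finally, $(\mu,\nu)$ is an $\eps$-contamination of every pair in $\cT_\eps(\mu)\times\cT_\eps(\nu)$. Any estimator therefore has risk at least $(U-L)/2$ on this class, and the constant estimator $(L+U)/2$ attains that risk.\qed

\subsection{Proof of Proposition~\ref{prop:level}}\label{prf:level}

The clean pair is feasible in the supremum, so the estimate is at least $\Wp^\eta(\mu,\nu)$. For any feasible $(\mu',\nu')$, Fact~\ref{fact:close} shows that $\mu'$ shares an $\eta$-trimming with $\mu$, and $\nu'$ shares one with $\nu$. Hence $\Wp^\eta(\mu',\nu')\le\Up^\eta(\mu,\nu)$.

For optimality, let $\tnu=\nu=\delta_0$ and let $\tmu$ be uniform on $[0,1]$. The clean measure may be $\mu_1$, uniform on $[0,1-\eps]$, or $\mu_2$, uniform on $[\eps,1]$. If $\tau<\eta$, then $\ell=(1-\tau)(1-\eps)>1-2\eps$. Now $\Up^\tau(\mu_1,\nu)^p$ is the average of $x^p$ over $[1-\eps-\ell,1-\eps]$, and $\Wp^\tau(\mu_2,\nu)^p$ is its average over $[\eps,\eps+\ell]$. The first is strictly smaller, so $I_\tau(\mu_1,\nu)$ and $I_\tau(\mu_2,\nu)$ are disjoint.\qed

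\subsection{Proof of Corollary~\ref{cor:sample}}\label{prf:sample}

Let $\mu_n'$ be the empirical measure of the unmodified points of the first sample. It is an $\eps$-trimming of both $\hat\mu_n$ and $\tmu_n$. For a center $a$ of $\mu$, put $Z=\|d(\cdot,a)\|_{L^q(\hat\mu_n)}/M$, so that $\E Z\le1$ by Jensen's inequality. Since $\mu_n'\le2\hat\mu_n$, Lemma~\ref{lem:moment} gives
\[
\rho_\eta(\mu_n')\le2Zr_\eps,\qquad\Wp(\mu_n',\hat\mu_n)\le\rho_\eta(\hat\mu_n)\le Zr_\eps.
\]
Define $\nu_n'$ and $Z'$ in the same way from the second sample. Theorem~\ref{thm:res}, applied to the clean pair $(\mu_n',\nu_n')$, now gives $|\hW(\tmu_n,\tnu_n)-\Wp(\hat\mu_n,\hat\nu_n)|\le17(Z+Z')r_\eps$. Take expectations and use the triangle inequality.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{prf:hard}

We use the following result of \citet[Lemma 9]{manurangsi}. Under the Small-Set Expansion Hypothesis, for every $\delta>0$ it is NP-hard to distinguish two cases for a bipartite graph with $n$ vertices on each side:
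\begin{itemize}
\item[(Y)] it contains a complete bipartite subgraph with $(1/2-\delta)n$ vertices on each side;
\item[(N)] it contains no complete bipartite subgraph with $\delta n$ vertices on each side.
\end{itemize}

\paragraph{Construction.}
Add a vertex $0$ to each side and join it to every vertex on the other side, including the other new vertex. Let $N=n+1$, and let $A\in\{0,1\}^{N\times N}$ be the biadjacency matrix, with columns $A_j$. In $\R^{3N}$, set
\[
x_i=(e_i,0,0),\qquad y_j=(\mathbf 1-A_j,\ A_j,\ e_j),\qquad0\le i,j\le n.
\]
Then $\|x_i-y_j\|^2=N+2A_{ij}$. So non-edges have length $a=\sqrt N$ and edges have length $b=\sqrt{N+2}\le2a$, with $b-a\ge(N+2)^{-1/2}$. The input is
\[
\tmu=\eps\delta_{x_0}+\frac{1-\eps}n\sum_{i=1}^n\delta_{x_i},\qquad
\tnu=\eps\delta_{y_0}+\frac{1-\eps}n\sum_{j=1}^n\delta_{y_j}.
\]
For probability measures $\mu'$ on $\{x_i\}$ and $\nu'$ on $\{y_j\}$, let $m=m(\mu',\nu')$ be the least mass that a coupling places on edges. Then $\Wp(\mu',\nu')^p=(1-m)a^p+mb^p$. Jensen's inequality and the mean value theorem give
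\begin{equation}\label{eq:edges}
m\le\frac{\Wp(\mu',\nu')-a}{b-a}\le2^{p-1}m.
\end{equation}

\paragraph{Case (N).}
Take as the clean pair the uniform measures $\mu$ on $x_1,\dots,x_n$ and $\nu$ on $y_1,\dots,y_n$. Given $\tau$-trimmings $\mu',\nu'$, choose a partial plan of maximal mass supported on non-edges. By maximality, the supports of the two residual marginals span a complete bipartite subgraph. One of them thus has at most $\delta n$ points, so $m(\mu',\nu')\le\delta/(1-\tau)$. By \eqref{eq:edges},
\[
I_\tau(\mu,\nu)\subseteq[a,\ a+u(b-a)],\qquad u:=\frac{2^{p-1}\delta}{1-\tau}.
\]

\paragraph{Case (Y).}
Adding the two new vertices to the given subgraph yields a complete bipartite subgraph $S\times S'$ with $\tmu(S),\tnu(S')\ge\eps+(1-\eps)(1/2-\delta)$. Form a clean pair $\mu\in\cT_\eps(\tmu)$, $\nu\in\cT_\eps(\tnu)$ by deleting mass outside $S$ and $S'$ first. Then $\mu$ and $\nu$ each give mass at most $(1/2-\eta)_++\delta$ to the complements of $S$ and $S'$, respectively. A $\tau$-trimming increases these masses by a factor of at most $1/(1-\tau)$. A union bound and \eqref{eq:edges} now give
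\[
I_\tau(\mu,\nu)\subseteq[a+v(b-a),\ b],\qquad v:=1-\frac{(1-2\eta)_++2\delta}{1-\tau}.
\]

\paragraph{Conclusion.}
In (i), we have $(1-2\eta)_+<1-\tau$, so $u<v$ for a small enough constant $\delta$. An algorithm of level $\tau$, run with accuracy $\xi<(v-u)(b-a)/4$, distinguishes (Y) from (N).

In (ii), we have $\eta\ge1/2$, so $u\to0$ and $v\to1$ as $\delta\to0$. Choose $\delta$ with $(K+1)\max\{u,1-v\}\le1/4$. Since $\Wp(\mu,\nu)\in I_\tau(\mu,\nu)$, an estimate with error at most $K\Delta_\tau(\mu,\nu)$ is within $(b-a)/4$ of $a$ in case (N), and within $(b-a)/4$ of $b$ in case (Y). Accuracy $\xi<(b-a)/8$ again distinguishes the two cases.

In both parts we can take $1/\xi=O(\sqrt n)$, so a polynomial-time algorithm would imply $\mathsf P=\mathsf{NP}$.\qed

\end{document}
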